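# Near-optimal gene prioritization from a yes/no margin test

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A list of candidate genes is useful when it is short and seldom omits the disease gene. Kernel fusion methods rank genes by a maximum-margin hyperplane and bound both kinds of error through the margin. On a given genome, however, every hyperplane may need far more training genes than the best possible method. We ask whether that optimum can be approached efficiently.

**Results:** Fix a test on gene sets that is inherited by subsets, such as having margin at least $M$ under some kernel combination. Call the sets that pass it coherent. We give a randomized method that uses only yes/no answers of the test, polynomially many in the size of the genome. Suppose that any method at all lists a fraction $\varepsilon$ of the genome and misses at most $T$ genes in leave-one-out validation on every coherent set. Then ours lists at most a fraction $2\varepsilon$, and misses at most $18(T+1)\ln(6/\varepsilon)$ genes in expectation on every coherent set. This holds for every genome and every collection of kernels. For *iid* training genes that pass the test, we bound the false negative rate at order $1/n$. As a by-product, realizable partial concept classes can be learned from a yes/no oracle with a sample size nearly linear in the VC dimension, improving on a cubic bound.

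**Scope:** The study is theoretical and reports no experiments.

## 1 INTRODUCTION

Every candidate gene that is followed up in the laboratory costs time and money. A prioritization method therefore takes a few *training genes*, known to be involved in a disease, and returns a short list that should contain the next such gene (Aerts *et al.*, 2006).

De Bie *et al.* (2007) treated this task as novelty detection with a learned kernel. They combine $m$ data sources so as to separate the training genes from the origin with the largest margin, which amounts to a quadratically constrained linear program (QCLP). They then asked whether false positives and false negatives can both be controlled. Their answer has two parts: a Rademacher bound of order $n^{-1/2}$ for the false negatives, and a Chebyshev bound for the false positives. For kernels with unit diagonal, the latter cannot certify a list shorter than half the genome.

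Since the genome and its kernels are known in full, a sharper question makes sense. What is the best trade-off between the two errors on *this* genome, and can an efficient method attain it? We show that the QCLP is enough to come within a logarithmic factor, provided that one uses its optimal value and discards its hyperplane.

### 1.1 Formal problem setting

The genome is a set $\mathcal X$ of $N$ genes. A *coherence test* is a nonempty family $\mathcal C$ of subsets of $\mathcal X$ that is closed under taking subsets. Its members are called *coherent*. We assume nothing else about it.

A method receives a coherent training set $S$ and lists each gene $x\notin S$ with some probability $\pi(x\mid S)$. It is an *$\varepsilon$-method* if
$$\sum_{x\notin S}\pi(x\mid S)\le\varepsilon N\qquad\text{for every coherent }S .$$
Following De Bie *et al.* (2007), we assess methods by leave-one-out validation. The number of *misses* on a set $D$ of disease genes is
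$$\sum_{x\in D}\bigl(1-\pi(x\mid D\setminus\{x\})\bigr).$$

Let $T^\star(\varepsilon)$ be the least integer $T$ such that some $\varepsilon$-method has at most $T$ misses on every coherent set. This benchmark is a worst case over diseases, but it is specific to the genome and the test. The method attaining it may be tailored to both, and may use unlimited computation.

### 1.2 Learning from margins and from yes/no tests

Generalization bounds for learned kernels now depend only logarithmically on $m$ (Cortes *et al.*, 2010), and they improve when the kernels have small eigenvalues (Maurer *et al.*, 2014). Simultaneous control of both errors is studied in minimum volume set estimation and Neyman–Pearson classification (Scott and Nowak, 2006; Kalan and Kpotufe, 2024). These guarantees rest on uniform convergence over a class of decision rules. Section 4.2 shows that $T^\star$ can stay bounded when such convergence fails. The optimal method itself solves a linear program with variables for all coherent sets, analogous to the one-inclusion strategy of Haussler *et al.* (1994). That program generally has exponential size.

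The closest earlier result is due to Daskalakis and Golowich (2024). They learn partial concept classes (Alon *et al.*, 2021), for which uniform convergence also fails, from an oracle that only reports whether a labelled sample is realizable. Their sample size is cubic in the VC dimension. Vadhan (2017) likewise turns tests into learners at a polynomial cost, by a hybrid argument. Dughmi and Pour (2026) consider a different form of instance optimality, for two-class learning under a fixed marginal, and prove a lower bound for oracle-based learners. To our knowledge, no earlier reduction from prediction to such a test loses only logarithmic factors.

Several of our ingredients have precedents:

- Testing a candidate by adding it to the training set is the idea of conformal prediction (Vovk *et al.*, 2005).
- Artificial samples from a known background are used by Haghtalab *et al.* (2022).
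- Probabilities of fitting random samples serve as potentials in Goel *et al.* (2023). Weighted counts of the members of a hereditary family do so in Campos and Samotij (2024).
- Our proof uses the martingale of online-to-batch conversion (Littlestone, 1989), and counts execution records in the spirit of Moser and Tardos (2010).

The new element is the backward procedure of Section 2.2, together with the fact that its output can be replayed forwards.

### 1.3 Results

We present a method that gradually exchanges training genes for random genes while keeping the set coherent. Its lists never exceed the prescribed length. Its false negatives are bounded in terms of how often random gene sets pass the test (Theorems 1 and 2). Our main result is that, with slightly longer lists, it comes within a logarithmic factor of $T^\star+1$ for every genome and every test (Theorem 3). Theorem 4 gives the consequence for classification.

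## 2 COHERENCE TESTS, DECOYS, AND CANDIDATE LISTS

### 2.1 The margin as a test

Let $\mathbf K_1,\dots,\mathbf K_m$ be kernel matrices on the genome, with normalizing constants $\beta_j>0$. The fused margin of a nonempty set $Z$ is
$$M(Z)=\max_{\boldsymbol\mu}\ \min_{\boldsymbol\alpha}\ \Bigl(\sum_j\mu_j\,\boldsymbol\alpha'\mathbf K_j\boldsymbol\alpha/\beta_j\Bigr)^{1/2}.$$
Here $\boldsymbol\alpha$ ranges over probability vectors supported on $Z$, and $\boldsymbol\mu$ over probability vectors with $\mu_j\ge\mu_{\min}$. This is the quantity computed by De Bie *et al.* (2007). Removing a gene cannot decrease it. Hence the sets with $M(Z)\ge M$, together with the empty set, form a coherence test.

An exact solver is not needed. Suppose that a deterministic solver returns $M(Z)$ to within $\xi$, and accept $Z$ when the returned value is at least $M-(2(N-|Z|)+1)\xi$. Removing a gene lowers this threshold by $2\xi$ and the returned value by at most $2\xi$, so this is again a coherence test. It accepts every set of margin at least $M$, and only sets of margin at least $M-2N\xi$.

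Other tests are covered equally. One may add convex constraints on the genome-wide scores, allow a fixed budget of slack, or require a small diameter in an interaction network.

### 2.2 Exchanging training genes for decoys

The *extension set* of $Z$ is
$$\operatorname{Ext}(Z)=\{y\in\mathcal X\setminus Z:\ Z\cup\{y\}\in\mathcal C\}.$$
It takes at most $N$ tests to compute, and it shrinks as $Z$ grows.

The extension set of the training genes contains all remaining genes of a coherent disease, but it may be nearly the whole genome. We shorten it by adding random genes from it, which we call *decoys*. Decoys are chosen to fit the training genes, so they may exclude other disease genes. To correct for this, we withdraw the training genes one at a time.

**The exchange procedure.** The input is $\varepsilon>0$ and a sequence $x_1,\dots,x_n$. Write $S_t=\{x_1,\dots,x_t\}$, and suppose that $S_n$ is coherent. Start with an empty sequence $A$ of decoys. For $t=n-1,n-2,\dots,0$:

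1. While $|\operatorname{Ext}(S_t\cup A)|>\varepsilon N$, append to $A$ a uniformly random member of $\operatorname{Ext}(S_t\cup A)$.
2. Record the list $L_t=\operatorname{Ext}(S_t\cup A)$.

Return $L_t$ for a uniformly random $t\in\{0,\dots,n-1\}$.

Decoys are never removed. If $b$ is their final number, the procedure makes at most $(n+b)N$ tests, and $b\le N$. Its only parameter is the list length.

A withdrawn gene is automatically on the next list, unless its withdrawal forced a new decoy. This cannot happen often, because the decoys form a coherent set of nearly random genes. The proofs show that fresh disease genes fare almost as well as withdrawn ones.

### 2.3 From lists to a ranking

To obtain a ranking, order the genes by the number of lists $L_t$ that contain them. At most $2\varepsilon N$ genes lie in half of the lists or more. A gene outside this group is absent from most lists. Using the top $2\varepsilon N$ genes therefore at most doubles the number of misses.

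## 3 STATISTICAL GUARANTEES AND OPTIMALITY

Let $p_k$ be the probability that $k$ independent uniform draws from the genome are distinct and form a coherent set, with $p_0=1$. This is essentially the permutation $p$-value of coherence for a set of $k$ genes. For $0<\theta<1$, define the complexity term
$$C(\varepsilon,\theta)=\frac1\theta\,\ln\sum_{k=0}^N\frac{p_k}{\bigl((1-\theta)\varepsilon\bigr)^k}.\tag{1}$$
It depends on the genome and the test, and not on the disease. The proofs of all theorems are given in the Supplement.

### 3.1 Controlling false positives and false negatives

Every list contains at most $\varepsilon N$ genes by construction. It remains to bound the false negatives.

**THEOREM 1.** *Let $x_1,\dots,x_n$ be drawn* iid *from any distribution $P$ on the genome, and let $\theta,\delta\in(0,1)$. With probability at least $1-\delta$ over the sample and the decoys, either $S_n$ is not coherent or*
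$$\frac1n\sum_{t=0}^{n-1}P\bigl(\mathcal X\setminus(L_t\cup S_t)\bigr)\ \le\ \frac{C(\varepsilon,\theta)}{n}+\frac{\ln(1/\delta)}{\theta n}.$$
*For every coherent input, the expected number of decoys is at most $C(\varepsilon,\theta)$.*

The left side bounds the probability that a new gene from $P$ is neither listed nor already known. Only the observed sample has to be coherent; the support of $P$ need not be.

For example, if $\varepsilon\le1$ and $p_k\le(\varepsilon/4)^k$ for all $k\ge d\ge1$, then $C(\varepsilon,1/2)=O(d\ln(2/\varepsilon))$. Thus the number of training genes needed is, up to a logarithm, at most the size at which coherence becomes highly significant.

### 3.2 Leave-one-out validation

Given a training set of size $s-1\ge1$, draw $n=\lceil s/2\rceil$ of its genes in random order without replacement, and run the exchange procedure on them. Given no training genes, list nothing. We call this the *exchange method*. It is an $\varepsilon$-method.

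**THEOREM 2.** *For every $\theta\in(0,1)$ and every coherent set with at least two genes, the exchange method has at most $\frac92\,C(\varepsilon,\theta)$ misses.*

No sampling assumption is involved, and the bound does not grow with the size of the disease set.

### 3.3 Comparison with all other methods

The complexity term is small whenever any method succeeds.

**THEOREM 3.** *Fix any genome and any coherence test.*

*(a) Let $\varepsilon,\tau\in(0,1]$. With list fraction $(1+\tau)\varepsilon$, the exchange method has at most*
$$\frac{18}{\tau}\,\bigl(T^\star(\varepsilon)+1\bigr)\,\ln\frac{6}{\tau\varepsilon}$$
*misses on every coherent set. Moreover, for $\theta=\tau/(2+2\tau)$,*
$$C\bigl((1+\tau)\varepsilon,\theta\bigr)\le\frac4\tau\,\bigl(T^\star(\varepsilon)+1\bigr)\ln\frac6{\tau\varepsilon}.\tag{2}$$

*(b) Let $\varepsilon\le1/432$. Suppose only that, for one size $s\ge1$, some $\varepsilon$-method has at most $s/2$ misses on every coherent set of size $s$. With list fraction $432\,\varepsilon$, the exchange method has $O\bigl(s\ln(1/\varepsilon)\ln\ln(1/\varepsilon)\bigr)$ misses on coherent sets of every size. The implied constant is absolute.*

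The loss in part (a) does not depend on the size of the genome, the number of kernels, their spectra or the margin. Both methods are evaluated on the same coherent sets, and the exchange method does not need to know $T^\star$.

Part (b) shows that the comparison does not hinge on a demanding benchmark. A competitor that recovers half of the held-out genes, at a single training size, already suffices.

## 4 RESULTS FOR KERNEL FUSION AND CLASSIFICATION

### 4.1 Recovering margin guarantees

By Theorem 3, any leave-one-out guarantee proved for some method on all coherent sets passes to ours, up to the stated factors. We illustrate this with margin analysis.

Let the kernels $\mathbf K_j/\beta_j$ be centered on the genome, with feature maps $\phi_j$, diagonal entries at most $R^2$, and eigenvalues at most $\lambda N$. Consider the functions
$$f(x)=\sum_j\langle\mathbf w_j,\phi_j(x)\rangle,\qquad\sum_j\|\mathbf w_j\|\le1.\tag{3}$$
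On a set of margin at least $M>0$, one of them satisfies $f\ge M$. Each has genome-wide mean zero and variance at most $\lambda$. By the one-sided Chebyshev inequality, $\{f\ge M/2\}$ contains at most a fraction $\varepsilon=4\lambda/(4\lambda+M^2)$ of the genome.

Online mirror descent over the class (3) has regret $O(R\sqrt{k\ln 2m})$ over $k$ rounds of linear losses (Kakade *et al.*, 2012). Let it list $\{f\ge M/2\}$ and update only on misses. Each miss contributes at least $M/2$ to the regret, so there are $O(R^2\ln(2m)/M^2)$ misses in any order. Now run it on a randomly ordered training set $S$, stopping after a uniform number of genes in $\{0,\dots,|S|\}$. This gives an $\varepsilon$-method with the same bound on leave-one-out misses.

Hence the exchange method, with list fraction $2\varepsilon$, has
$$O\!\left(\frac{R^2\ln(2m)}{M^2}\,\ln\frac6\varepsilon\right)$$
misses on every set of margin at least $M$.

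### 4.2 A genome on which every hyperplane fails

Let the genes be the pairs $(g,\boldsymbol\sigma)$, with a group $g\in\{1,\dots,B\}$, $B>8$, and a sign vector $\boldsymbol\sigma\in\{\pm1\}^m$. Let $\phi_j(g,\boldsymbol\sigma)=\sigma_j\mathbf e_g$, where the $\mathbf e_g$ are orthonormal. These kernels are centered and have unit diagonal. Take $\beta_j=1$, $\mu_{\min}=0$ and $M=1/2$.

Suppose that a coherent set meets $q$ groups, and let $f$ in (3) witness its margin. Then $\sum_j|w_{jg}|\ge1/2$ for each of these groups. Summing over them gives $q/2\le\sqrt q$, so $q\le4$. Listing the groups of the training genes therefore shows that $T^\star(4/B)\le4$. By Theorem 3, the exchange method lists at most a fraction $8/B$ and has at most $90\ln(3B/2)$ misses, **whatever the number of sources $m$**. By (2) and Theorem 1, its *iid* sample size is also independent of $m$.

Now let the disease be uniform on $\{(1,\boldsymbol\sigma):\sigma_J=1\}$, where $J$ is a uniformly random source. This set has margin $1$. Given $n$ *iid* training genes, $J$ is uniform on the set $V$ of sources that equal $+1$ on all of them. The sign vector of a new disease gene has density $1+|V|^{-1}\sum_{j\in V}\sigma_j$ relative to the uniform law, and so lies within total variation distance $1/(2\sqrt{|V|})$ of it. Since $|V|-1$ is binomial with parameters $m-1$ and $2^{-n}$, we have $E|V|^{-1}\le2^n/m$.

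Every linear function $f$ of the features is odd in $\boldsymbol\sigma$. However $f$ is chosen from the training genes, the new gene thus has $f\le0$ with probability at least
$$\tfrac12-\tfrac12\sqrt{2^n/m}.$$
When this happens, half of the genome scores at least as high. Hyperplanes therefore need on the order of $\ln m$ training genes, and their gap to the exchange method is unbounded.

Decoys are needed in this example. Any gene from another group can be added to the training set with margin $1/\sqrt2$, so the plain extension set is almost the whole genome.

### 4.3 Classification from a yes/no oracle

A partial concept class is a family of functions with values $0$, $1$ or undefined. A labelled set is *realizable* if one of these functions agrees with all its labels. The VC dimension is the largest size of a set whose labellings are all realizable. Large-margin classifiers with a learned kernel are an example.

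**THEOREM 4.** *Let a partial concept class have VC dimension at most $d$, where $d\ge1$ is known, and suppose that an oracle reports whether a finite labelled set is realizable. There is a randomized learner with the following guarantee for every distribution whose samples are almost surely realizable. From $n\ge2$ examples, with probability at least $1-\delta$, it returns a classifier of error*
$$O\!\left(\frac{d\ln^2n+\ln(1/\delta)}{n}\right).$$
*Its expected running time and number of oracle calls are polynomial in $n$ and $d$. Each prediction takes $O(\ln n)$ calls.*

Error $\eta$ is thus reached with $\tilde O(d/\eta)$ examples, where Daskalakis and Golowich (2024) use $\tilde O(d^3/\eta)$ with the same oracle. Up to logarithms, this matches the standard lower bound for learners with unlimited computation.

### 4.4 Guidelines on the choice of the test

1. A stricter test has smaller $p_k$, so one should use the largest margin that the training genes attain. If the test is chosen from $G$ prespecified ones, a union bound shows that Theorem 1 holds with $\ln(G/\delta)$ in place of $\ln(1/\delta)$. This covers a grid of values for $M$ and $\mu_{\min}$, without cross-validation.
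2. Suspect training genes may be discarded before the decoys are drawn. If at most $q\ge1$ are discarded and the rest are coherent, Theorem 1 holds with $q\ln\frac{en}{(1-\theta)q}$ added to $\ln(1/\delta)$. We give no efficient rule for finding the best genes to discard.

## 5 CONCLUSIONS AND OUTLOOK

A test that recognizes coherent gene sets is enough to prioritize genes almost as well as any method can, in the worst case over those sets. For kernel fusion, the margin computed by De Bie *et al.* (2007) is such a test. It yields control of both error types that is optimal on every genome, up to a small increase in list length and a logarithmic factor in the misses.

The constants have not been optimized, and for a few dozen training genes the bounds will often be numerically uninformative. The method also solves many small convex programs where the hyperplane needs one, so its practical value remains to be tested. On the theoretical side, we do not know whether another method with polynomially many tests can avoid the factor $\ln(1/\varepsilon)$.

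## SUPPLEMENT: PROOFS

### S.1 Replaying the procedure forwards

For a set $S$ and a sequence $a=(a_1,\dots,a_k)$, define
$$L(S,a)=\operatorname{Ext}(S\cup\{a_1,\dots,a_i\}),$$
where $i\in\{0,\dots,k\}$ is the least index for which this set has at most $\varepsilon N$ members. If there is no such index, put $L(S,a)=\emptyset$.

**LEMMA 1.** *Let the input be coherent, and let $A=(a_1,\dots,a_b)$ be the final decoy sequence.*

1. *$A$ consists of distinct genes and is coherent. Given the input, any fixed sequence of length $k$ equals $A$ with probability at most $(\varepsilon N)^{-k}$.*
2. *$x_{t+1}\in L_t\cup S_t$ for all but at most $b$ values of $t$.*
3. *$L_t=L(S_t,A)$ for every $t$.*

*Proof.* At the start of stage $t$, the current decoys are disjoint from $S_{t+1}$ and form a coherent set together with it. This holds initially. It is preserved because $\mathcal C$ is closed under subsets and each new decoy comes from the current extension set.

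In particular, the decoys are distinct and coherent. Each is drawn uniformly from more than $\varepsilon N$ genes, which proves (1).

Suppose that no decoy is drawn in stage $t$. By the invariant, $x_{t+1}$ is not a current decoy, and adding it to $S_t$ and the current decoys gives a coherent set. So it lies in $S_t$ or in $L_t$. At most $b$ stages draw a decoy, which proves (2).

Let $b_t$ be the number of decoys at the end of stage $t$, and let $i<b_t$. The decoy $a_{i+1}$ was drawn in some stage $t'\ge t$. Since $S_t\subseteq S_{t'}$,
$$|\operatorname{Ext}(S_t\cup\{a_1,\dots,a_i\})|\ \ge\ |\operatorname{Ext}(S_{t'}\cup\{a_1,\dots,a_i\})|\ >\ \varepsilon N .$$
At $i=b_t$ the left side is at most $\varepsilon N$. Hence $b_t$ is the least index in the definition of $L(S_t,A)$, which proves (3). ∎

By part (3), the list $L_t$ depends on $x_{t+1},\dots,x_n$ only through $A$. By part (1), no value of $A$ is too likely. The next lemma combines these facts.

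### S.2 An exponential inequality

Let $x_1,\dots,x_n$ be any random sequence of genes, and let $P_t$ be the conditional law of $x_{t+1}$ given $x_1,\dots,x_t$. When $S_n$ is coherent, put
$$e_t=P_t\bigl(\mathcal X\setminus(L_t\cup S_t)\bigr).$$

**LEMMA 2.** *For $0<\theta<1$,*
$$E\Bigl[\mathbf 1\{S_n\in\mathcal C\}\,\exp\Bigl(\theta\sum_{t=0}^{n-1}e_t\Bigr)\Bigr]\le\exp\bigl(\theta\,C(\varepsilon,\theta)\bigr).$$

*Proof.* Fix a coherent sequence $a$ of $k$ distinct genes. For every input, coherent or not, define
$$I_t(a)=\mathbf 1\{x_{t+1}\notin L(S_t,a)\cup S_t\},\qquad e_t(a)=P_t\bigl(\mathcal X\setminus(L(S_t,a)\cup S_t)\bigr),$$
$$W(a)=\prod_{t=0}^{n-1}(1-\theta)^{I_t(a)}\exp\bigl(\theta e_t(a)\bigr).$$
The set $L(S_t,a)$ is determined by $x_1,\dots,x_t$. Given these genes, the factor with index $t$ therefore has expectation $(1-\theta e_t(a))\exp(\theta e_t(a))\le1$. Thus $E\,W(a)\le1$.

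On the event that $S_n$ is coherent and $A=a$, Lemma 1 gives $e_t=e_t(a)$ for all $t$, and $\sum_tI_t(a)\le k$. So on this event
$$\exp\Bigl(\theta\sum_te_t\Bigr)\le(1-\theta)^{-k}\,W(a).$$
The variable $W(a)$ depends only on the input, and given the input the event has probability at most $(\varepsilon N)^{-k}$. The event therefore contributes at most $((1-\theta)\varepsilon N)^{-k}$ to the expectation. There are $p_kN^k$ such sequences $a$ of length $k$. Summing over them and over $k$ gives the sum in (1). ∎

### S.3 Proof of Theorem 1

For *iid* genes, $P_t=P$. Markov's inequality applied to Lemma 2 gives the first claim.

For a fixed coherent input, Lemma 1(1) gives $E(1-\theta)^{-b}\le\exp(\theta C(\varepsilon,\theta))$. Jensen's inequality and $-\ln(1-\theta)\ge\theta$ then give $E\,b\le C(\varepsilon,\theta)$. ∎

For item 2 of Section 4.4, fix a set of at most $q\le n$ indices, and omit the corresponding entries of the sequence when forming the sets $S_t$. Lemma 1 holds with $b+q$ exceptions in part (2), so the bound of Lemma 2 is multiplied by $(1-\theta)^{-q}$. A union bound over the at most $(en/q)^q$ index sets completes the argument.

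### S.4 Proof of Theorem 2

Let $D$ be coherent with $|D|=s\ge2$, and hold out a uniformly random $x\in D$. The sequence $x_1,\dots,x_n$ is then drawn uniformly without replacement from $D$, so
$$e_t=\frac{|D\setminus(L_t\cup S_t)|}{s-t}.$$
Given this sequence and the decoys, $x$ is uniform on $D\setminus S_n$. It therefore lies outside $L_t$ with conditional probability at most $s\,e_t/(s-n)$.

The number of misses is $s$ times the probability that $x$ is not listed. It is thus at most
$$\frac{s^2}{n(s-n)}\;E\sum_te_t .$$
For $n=\lceil s/2\rceil$ the prefactor is at most $9/2$. By Lemma 2 and Jensen's inequality, $E\sum_te_t\le C(\varepsilon,\theta)$. ∎

### S.5 Proof of Theorem 3

A set with one gene has at most one miss. By Theorem 2, it is therefore enough to bound the complexity term.

**Part (a).** Let $T=T^\star(\varepsilon)$, let $\pi$ attain it, and let $c_k$ be the number of coherent sets of size $k$. Each $D\setminus\{x\}$ below is coherent, so for $k>T$,
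$$(k-T)\,c_k\ \le\sum_{D\in\mathcal C,\ |D|=k}\ \sum_{x\in D}\pi(x\mid D\setminus\{x\})\ \le\ \varepsilon N\,c_{k-1}.$$
Since $p_k=k!\,c_k/N^k$, this says that $p_k\le\frac{k}{k-T}\,\varepsilon\,p_{k-1}$. With $p_T\le1$ we obtain
$$p_k\le\binom kT\varepsilon^{k-T}\qquad(k\ge T).$$

Take $\theta=\tau/(2+2\tau)\ge\tau/4$ and $v=2/(2+\tau)$. Then $(1-\theta)(1+\tau)\varepsilon=\varepsilon/v$ and $1/(1-v)\le3/\tau$. Using $\sum_k\binom kTv^k=v^T/(1-v)^{T+1}$, and $p_k\le1$ for $k<T$, we get
$$\sum_kp_k(v/\varepsilon)^k\ \le\ T\varepsilon^{-T}+\varepsilon^{-T}(3/\tau)^{T+1}\ \le\ \Bigl(\frac6{\tau\varepsilon}\Bigr)^{T+1}.$$
This proves (2), and Theorem 2 gives the bound on misses.

**Part (b).** Let $\pi$ be the given method. For a coherent set $S$ of size $s-1$, put
$$U(S)=\{x\notin S:\pi(x\mid S)\ge1/4\}.$$
Then $|U(S)|\le4\varepsilon N$.

Consider a coherent set of $r\ge s$ genes. Averaging the hypothesis over its subsets of size $s$ gives a subset $S$ of size $s-1$ such that $\pi(\cdot\mid S)$ has mean at least $1/2$ on the other $r-s+1$ genes. At least a third of those genes lie in $U(S)$.

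We use this to encode a coherent sequence of $k$ distinct genes. While at least $s$ genes remain, choose such a subset $S$ among them. Mark each remaining position as belonging to $S$, to $U(S)$, or to neither, and remove the positions of the first two kinds.

Each round leaves at most two thirds of the positions. The marks therefore form a self-delimiting ternary string of length at most $3k$, and there are at most $27^k$ such strings.

Call a gene *free* if it belongs to one of the sets $S$ or remains at the end. For $k\ge s$ there are at most $1+2.5\ln(k/s)$ rounds. In all cases, then, the number of free genes is at most
$$F(k)=s\bigl(2+2.5\ln\max(1,k/s)\bigr).$$
Given the marks, each free gene has at most $N$ possible values. Once these are fixed, every other gene has at most $4\varepsilon N$. Hence
$$p_k\le(108\,\varepsilon)^k\,\varepsilon^{-F(k)}.$$

Put $\ell=\ln(1/\varepsilon)>6$. The inequality $\ln\max(1,y)\le\ln(10\ell)+y/(10\ell)$ gives
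$$\ell F(k)\le2s\ell+2.5\,s\ell\ln(10\ell)+k/4 .$$
With list fraction $432\,\varepsilon$ and $\theta=1/2$, the sum in (1) is at most
$$\sum_k2^{-k}e^{\ell F(k)}\ \le\ 3\exp\bigl(2s\ell+2.5\,s\ell\ln(10\ell)\bigr).$$
Thus $C(432\,\varepsilon,1/2)=O(s\ell\ln\ell)$. ∎

### S.6 Proof of Theorem 4

We use three standard facts.

- **Sauer's lemma.** A subset of $\{0,1\}^k$ of VC dimension at most $d$ has at most $\sum_{i\le d}\binom ki$ members.
- **Boosting** (Schapire and Freund, 2012). Suppose that a classifier of weighted error at most $1/3$ can be found for every weighting of $n$ examples. Then $O(\ln n)$ such classifiers can be found efficiently whose unweighted majority is correct on all the examples.
- **Sample compression** (Littlestone and Warmuth, 1986). Fix a rule that reconstructs a classifier from $\kappa$ examples and $O(\kappa)$ further bits. With probability at least $1-\delta$, every classifier so reconstructed from the sample that is correct on all $n$ examples has error $O((\kappa\ln n+\ln(1/\delta))/n)$.

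For a labelled set $Z$, let $h_Z(u)=1$ if $Z\cup\{(u,1)\}$ is realizable, and $h_Z(u)=0$ otherwise. Given a weighting $\nu$ of the sample, we will find a set $Z$ of $O(d)$ sample points, possibly with altered labels, such that $h_Z$ has $\nu$-error below $1/3$. Boosting and compression with $\kappa=O(d\ln n)$ then prove the theorem.

Put $n_0=5400(d+1)$ and $H=100\max(n,n_0)$. Fill $H$ slots with sample points so that their empirical distribution is within total variation distance $0.01$ of $\nu$. Let the genome consist of the $2H$ pairs of a slot and a label. Call a set coherent when the corresponding labelled points are realizable.

Conditioning on the slots drawn, Sauer's lemma gives $p_k\le2^{-k}\sum_{i\le d}\binom ki$. For $\varepsilon=0.6$ and $\theta=0.1$, the sum in (1) is therefore at most
$$\sum_{i\le d}\sum_k\binom ki1.08^{-k}=13.5\sum_{i\le d}12.5^{\,i}\le13.5^{\,d+1}.$$
Hence $C(0.6,0.1)\le27(d+1)$.

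Run the exchange procedure on $n_0$ *iid* uniform draws from the $H$ correctly labelled pairs. This input is coherent. By Lemma 2 and Theorem 1, both $\sum_te_t$ and $b$ have expectation at most $27(d+1)$. With probability at least $1/2$, both are at most $108(d+1)$. In that case some stage $t$ has $e_t\le0.02$. Let $Z$ consist of $S_t$ and the decoys present at the end of that stage, so that $|Z|=O(d)$ and $L_t=\operatorname{Ext}(Z)$.

The list $L_t$ contains at least $0.98H-n_0\ge0.97H$ correctly labelled pairs. Since $|L_t|\le1.2H$, it contains at most $0.23H$ incorrectly labelled ones. So at least $0.74H$ slots have their correct pair in $L_t$ and their incorrect pair outside it.

For such a slot, the incorrect pair is not in $Z$, because the correct pair is realizable together with $Z$. Being outside $\operatorname{Ext}(Z)$, the incorrect pair is then not realizable together with $Z$. Thus $h_Z$ is correct on that slot, and its $\nu$-error is at most $0.26+0.01<1/3$.

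The size of $Z$ and the error of $h_Z$ can be checked on the sample for every stage. We repeat the run until it succeeds, which takes at most two attempts in expectation. ∎
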